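\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\Cb}{\mathrm{Cb}}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\Var}{Var}

\title{A Short Dispersion Analysis of Infinite Constellations\\ in Fast Fading Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note concerns infinite constellations on the Gaussian channel with i.i.d.\ fading that is known to the receiver. Vituri and Feder determined the best normalized log density in dimension $n$, at a fixed error probability in $(0,1)$, up to $O(\ln(n)/n)$. We give a short proof of their theorem. Both directions are reduced to one sum of i.i.d.\ variables, the converse by adding up volumes and the direct part by a union bound. The only external tools are the Berry--Esseen theorem and Stirling's formula.

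The proof needs only a finite third absolute moment for the logarithm of the fading. It also identifies the next term, $\frac{1}{2n}\ln n$, with remainder $O(1/n)$, as Vituri conjectured. The same argument covers full dimensional transmission over MIMO fast fading channels with at least as many receive as transmit antennas, under the analogous moment condition.
\end{abstract}

\section{Introduction}

In a fading channel, each transmitted symbol is scaled by a random gain and then corrupted by Gaussian noise. When there is no power constraint, the natural codes are Poltyrev's infinite constellations (IC's) \cite{Poltyrev}. The role of the rate is then played by the normalized log density (NLD) of the points. Dispersion analysis asks how fast the best NLD $\delta^*(n,\epsilon)$, in dimension $n$ and at error probability $\epsilon\in(0,1)$, approaches its limit $\delta^*$.

Ingber, Zamir and Feder \cite{IZF} answered this question for the channel without fading. For i.i.d.\ fading with a regular distribution, known to the receiver, the answer is the main theorem of Vituri's thesis \cite[Theorem 4.1]{Thesis}, obtained with Feder \cite{VF}:
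\begin{equation}\label{eq:VF}
\delta^*(n,\epsilon)=\delta^*-\sqrt{\frac Vn}\,Q^{-1}(\epsilon)+O\!\left(\frac{\ln n}{n}\right).
\end{equation}
Here $Q$ is the standard normal tail function and $V$ is the channel dispersion. The proof in \cite{Thesis} treats the two directions through different random variables and rests on seven appendices.

In this note we prove \eqref{eq:VF} using one random variable. After dividing by the fading, the receiver sees additive noise with a known density. Let $J$ be the logarithm of that density, evaluated at the noise itself. Then $J$ is a sum of $n$ i.i.d.\ terms with mean $\delta^*$ and variance $V$. Two elementary lemmas bound the error probability from below and from above in terms of $J$, and one normal approximation finishes both directions. The bounds are close enough to replace the remainder in \eqref{eq:VF} by $\frac1{2n}\ln n+O(1/n)$. This was conjectured in \cite[Section 4.3.2 and Chapter 6]{Thesis}.

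Section~\ref{sec:def} fixes the definitions and Section~\ref{sec:prev} discusses earlier work. The whole proof is in Section~\ref{sec:main}. Section~\ref{sec:mimo} applies it to MIMO channels, and Section~\ref{sec:sum} concludes.

\section{Basic Definitions}\label{sec:def}

\subsection{Channel Model}

The channel is
\[
\by=\bH\bx+\bz,\qquad \bH=\mathrm{diag}(H_1,\dots,H_n),\qquad \bz=(Z_1,\dots,Z_n)\sim N(0,\sigma^2I_n).
\]
The $H_i$ are i.i.d.\ copies of a positive random variable $H$. The input, the fading and the noise are independent, and the receiver knows $\bH$. Following \cite{Thesis}, where $E\{H^2\}=1$, the fading is called \emph{regular} if it has this normalization and its density is proportional to $h^{\alpha-1}$ near $0$ for some $\alpha>0$.

We put $\bw=\bH^{-1}\bz$, so that $\bH^{-1}\by=\bx+\bw$. Given $\bH$, the vector $\bw$ has the density
\[
p(\bu)=|\det\bH|\,(2\pi\sigma^2)^{-n/2}e^{-\|\bH\bu\|^2/(2\sigma^2)} .
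\]
The variable that drives the proof is
\begin{equation}\label{eq:J}
J\triangleq\ln p(\bw)=\ln|\det\bH|-\frac n2\ln(2\pi\sigma^2)-\frac{\|\bz\|^2}{2\sigma^2}.
\end{equation}

\subsection{Infinite Constellations}

We use the definitions of \cite{Thesis}, written in the transmitter's coordinates. Let $\Cb(a)=(-a/2,a/2)^n$. An IC is a countable set $S\subset\mathbb R^n$. The numbers $M(S,a)=|S\cap\Cb(a)|$ are taken to be finite, so that the average in \eqref{eq:Pe} is defined. The density and the NLD of $S$ are
\[
\gamma=\limsup_{a\to\infty}\frac{M(S,a)}{a^n},\qquad \delta=\frac1n\ln\gamma .
\]
Given $\bH$, the maximum likelihood (ML) decoding cell of $s\in S$ is
\[
W(s)=\{\bx:\ \|\bH(\bx-s)\|<\|\bH(\bx-s')\|\text{ for all }s'\in S\setminus\{s\}\}.
\]
These cells are disjoint, and $\bH W(s)$ is the Voronoi cell of $\bH s$ in $\bH S$. With $P_e(s|\bH)=\Pr\{s+\bw\notin W(s)\mid\bH\}$, the average error probability is
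\begin{equation}\label{eq:Pe}
P_e(S)=E\Bigg\{\limsup_{a\to\infty}\frac1{M(S,a)}\sum_{s\in S\cap\Cb(a)}P_e(s|\bH)\Bigg\}.
\end{equation}
Finally, $\delta^*(n,\epsilon)$ is the supremum of the NLD over all IC's in $\mathbb R^n$ with $P_e(S)\le\epsilon$.

\section{Previous Results}\label{sec:prev}

\subsection{Dispersion of IC's}

For $H\equiv1$, the expansion with the term $\frac1{2n}\ln n$ is proved in \cite{IZF}, using the sphere bound and an ML bound for lattices. With fading, \cite{Thesis,VF} argue as follows.

The converse first replaces an arbitrary IC by one with bounded Voronoi cells, after setting deep fades aside. It then applies the sphere bound and Jensen's inequality. The result involves $\ln\|\bz\|^2$, which is not an i.i.d.\ sum, so a local limit estimate and a convolution lemma are needed.

The direct part applies the dependence testing bound of \cite{PPV} to a uniform input on a cube. It estimates three moments of the information density as the cube grows, and tiles space with the resulting code, leaving guard gaps. A second direct proof \cite[Section 4.5]{Thesis} uses the Minkowski--Hlawka theorem, a truncation of the fading, and the same analysis of $\ln\|\bz\|^2$.

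These arguments place the third term of the expansion between $O(1/n)$ and $\frac1{2n}\ln n+O(1/n)$. We know of no other proof of \eqref{eq:VF}, and we use none of the lemmas of \cite{Thesis,VF}.

\subsection{Related Techniques}

The work closest in method is that of Anantharam and Baccelli \cite{AB}. They study stationary point processes under general additive noise through the log density of the noise, and obtain capacity and error exponents. Their converse multiplies a bound on the noise density by the mean volume of a decoding cell. Lemma~\ref{lem:conv} is this idea in the threshold form of Verd\'u and Han \cite{VH}, with a cube count in place of stationarity.

Lemma~\ref{lem:dir} is a version of the random coding union bound \cite[Theorem 16]{PPV}, and a fading analogue of the ML bound of \cite{IZF}. That bound is a known route to a third term $\frac12\ln n$; see \cite{TT}. Writing it as an averaged tail probability is also standard \cite{SMG}. Periodic ensembles like ours appear in \cite{ZV}. What we add is the observation that these devices, applied to $J$, remove all the steps listed above and give matching bounds for arbitrary IC's under fading.

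\section{Dispersion of Infinite Constellations in Fast Fading Channels}\label{sec:main}

\subsection{Main Result}

\begin{theorem}\label{thm:main}
Fix $0<\epsilon<1$ and suppose that $E|\ln H|^3<\infty$. Then, as $n\to\infty$,
\begin{equation}\label{eq:main}
\delta^*(n,\epsilon)=\delta^*-\sqrt{\frac Vn}\,Q^{-1}(\epsilon)+\frac{\ln n}{2n}+O\!\left(\frac1n\right),
\end{equation}
where
\[
\delta^*=E\left\{\frac12\ln\frac{H^2}{2\pi e\sigma^2}\right\},\qquad V=\frac12+\Var(\ln H).
\]
\end{theorem}

\begin{cor}
The expansion \eqref{eq:main}, and hence \eqref{eq:VF}, holds for every regular fading distribution.
\end{cor}

\begin{proof}
The function $|\ln h|^3h^{\alpha-1}$ is integrable near $0$. Away from $0$, $|\ln h|^3$ is at most a constant times $h^2$, and $E\{H^2\}=1$. So $E|\ln H|^3<\infty$.
\end{proof}

Both parts of the proof of Theorem~\ref{thm:main} use the following estimate. By \eqref{eq:J},
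\[
J=\sum_{i=1}^n\left(\ln H_i-\frac12\ln(2\pi\sigma^2)-\frac{Z_i^2}{2\sigma^2}\right).
\]
The terms are i.i.d.\ with mean $\delta^*$, variance $V\ge\frac12$ and a finite third absolute central moment $\rho$. For such a sum, the Berry--Esseen theorem \cite[Section XVI.5, Theorem 1]{Feller} states that, for all real $x$,
\begin{equation}\label{eq:BE}
\big|\Pr\{J\le x\}-q(x)\big|\le\frac B{\sqrt n},\qquad\text{where}\quad q(x)\triangleq Q\!\left(\frac{n\delta^*-x}{\sqrt{nV}}\right),\quad B\triangleq\frac{3\rho}{V^{3/2}}.
\end{equation}
Put $\eta_n=(B+2)/\sqrt n$, and take $n$ so large that $\eta_n<\min(\epsilon,1-\epsilon)$. We will show that
\begin{equation}\label{eq:sandwich}
-\sqrt{nV}\,Q^{-1}(\epsilon-\eta_n)\ \le\ n\delta^*(n,\epsilon)-n\delta^*-\tfrac12\ln n\ \le\ -\sqrt{nV}\,Q^{-1}(\epsilon+\eta_n).
\end{equation}
Since $Q^{-1}$ is smooth on $(0,1)$, we have $Q^{-1}(\epsilon\pm\eta_n)=Q^{-1}(\epsilon)+O(1/\sqrt n)$. Thus \eqref{eq:sandwich} implies \eqref{eq:main}.

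The two lemmas below hold for any random invertible matrix $\bH$ independent of $\bz$, diagonal or not.

\subsection{Converse Part}

\subsubsection{The Volume Bound}

\begin{lem}\label{lem:conv}
For every IC $S$ of density $\gamma\in(0,\infty]$ and every $\tau>0$,
\[
P_e(S)\ge\Pr\{J\le\ln\tau\}-\frac\tau\gamma .
\]
\end{lem}

\begin{proof}
Condition on $\bH$, fix $b>0$, and let $A=\{\bu\in\Cb(b):p(\bu)\le\tau\}$. If $s$ is sent and $\bw\in A$, then decoding fails unless $s+\bw$ lies in $(s+A)\cap W(s)$. As $p\le\tau$ on $A$,
\[
P_e(s|\bH)\ge\Pr\{\bw\in A\mid\bH\}-\tau\Vol\big((s+A)\cap W(s)\big).
\]
For $s\in S\cap\Cb(a)$, the sets $(s+A)\cap W(s)$ are disjoint subsets of $\Cb(a+b)$. Hence
\[
\frac1{M(S,a)}\sum_{s\in S\cap\Cb(a)}P_e(s|\bH)\ge\Pr\{\bw\in A\mid\bH\}-\tau\,\frac{(a+b)^n}{M(S,a)} .
\]
By the definition of $\gamma$, the $\limsup$ of the right side as $a\to\infty$ is $\Pr\{\bw\in A\mid\bH\}-\tau/\gamma$. As $b\to\infty$, the probability here increases to $\Pr\{J\le\ln\tau\mid\bH\}$. Now average over $\bH$.
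\end{proof}

\subsubsection{Proof of Converse Part}

Let $P_e(S)\le\epsilon$; we may assume $\gamma>0$. Then $\gamma<\infty$, since otherwise Lemma~\ref{lem:conv} with $\tau\to\infty$ would give $P_e(S)=1$. Take $\tau=\gamma/\sqrt n$. Lemma~\ref{lem:conv} and \eqref{eq:BE} give
\[
q\big(n\delta-\tfrac12\ln n\big)\le\epsilon+\frac{B+1}{\sqrt n}\le\epsilon+\eta_n .
\]
Inverting the increasing function $q$ yields the upper bound in \eqref{eq:sandwich}.\qed

\subsection{Direct Part}

\subsubsection{The Union Bound}

\begin{lem}\label{lem:dir}
For every $\gamma\in(0,\infty)$ and $\xi>0$ there is an IC $S$ of density $\gamma$ with
\[
P_e(S)\le E\min\left\{1,\frac{\gamma}{\sqrt n}\,e^{-J}\right\}+\xi .
\]
\end{lem}

\begin{proof}
For a positive integer $M$, define $a$ by $M/a^n=\gamma$. Draw $c_1,\dots,c_M$ independently and uniformly from $\Cb(a)$, and let
\[
S=\{c_1,\dots,c_M\}+a\mathbb Z^n .
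\]
Almost surely the $c_j$ are distinct. By periodicity, $S$ then has density $\gamma$, and $P_e(S)$ is the mean of the error probabilities of $c_1,\dots,c_M$. By symmetry, the ensemble average of $P_e(S)$ equals the ensemble probability of error when $c_1$ is sent.

Condition on $c_1$, $\bH$ and $\bz$. An error occurs exactly when the ellipsoid
\[
K=\{\bx:\|\bH(c_1-\bx)+\bz\|\le\|\bz\|\},
\]
which contains $c_1$, contains another point of $S$. Put $m=n/2$ and $v=\|\bz\|^2/(2\sigma^2)$. The unit ball has volume $\pi^m/\Gamma(m+1)$, so by \eqref{eq:J},
\begin{equation}\label{eq:vol}
\Vol(K)=\frac{\pi^m\|\bz\|^n}{\Gamma(m+1)\,|\det\bH|}=\frac{v^me^{-v}}{\Gamma(m+1)}\,e^{-J}\le\frac{e^{-J}}{\sqrt n}.
\end{equation}
The last step uses $v^me^{-v}\le(m/e)^m$ and Stirling's bound $\Gamma(m+1)\ge\sqrt{2\pi m}\,(m/e)^m$.

The translates of $\Cb(a)$ by $a\mathbb Z^n$ tile $\mathbb R^n$ up to a null set. So for each $j\ge2$, the expected number of points of $c_j+a\mathbb Z^n$ in $K$ is $\Vol(K)/a^n$. The probability that one of these $M-1$ cosets meets $K$ is therefore at most $\min\{1,\gamma\Vol(K)\}$.

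A second point of $c_1+a\mathbb Z^n$ can lie in $K$ only if the diameter of $K$ is at least $a$. This diameter is $2\|\bH^{-1}\|\,\|\bz\|$, where $\|\bH^{-1}\|$ is the operator norm. Altogether, the ensemble average of $P_e(S)$ is at most
\[
E\min\left\{1,\frac{\gamma}{\sqrt n}\,e^{-J}\right\}+\Pr\big\{2\|\bH^{-1}\|\,\|\bz\|\ge a\big\}.
\]
With $n$ and $\gamma$ fixed, the first term does not depend on $M$, and the second tends to $0$ as $M\to\infty$. Choose $M$ to make the second term at most $\xi$, and choose a realization of $S$ that is no worse than the average.
\end{proof}

\subsubsection{Proof of Direct Part}

Define $L$ by $q(L)=\epsilon-\eta_n$, and apply Lemma~\ref{lem:dir} with $\gamma=\sqrt n\,e^L$ and $\xi=1/\sqrt n$. We have
\[
\min\{1,e^{L-J}\}=\int_0^\infty 1_{\{J\le L+x\}}\,e^{-x}\,dx ,
\]
and $q'\le1/\sqrt{2\pi nV}\le1/\sqrt n$. So \eqref{eq:BE} gives
\[
P_e(S)\le\int_0^\infty\left(q(L)+\frac{x+B}{\sqrt n}\right)e^{-x}\,dx+\frac1{\sqrt n}=q(L)+\eta_n=\epsilon .
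\]
The NLD of $S$ satisfies $n\delta=L+\frac12\ln n$, where $L=n\delta^*-\sqrt{nV}\,Q^{-1}(\epsilon-\eta_n)$. This is the lower bound in \eqref{eq:sandwich}, and Theorem~\ref{thm:main} is proved.\qed

\subsection{Extension for Lattices}

The lattice version \cite[Section 4.5]{Thesis} needs one more classical fact, which was not used above. By Siegel's mean value theorem \cite{Siegel}, for $n\ge2$ and $\gamma>0$ there is a random lattice of density $\gamma$ in $\mathbb R^n$ whose expected number of nonzero points in any fixed ellipsoid $K$ is $\gamma\Vol(K)$.

\begin{cor}
Theorem~\ref{thm:main} remains true when $\delta^*(n,\epsilon)$ is defined using lattices only.
\end{cor}

\begin{proof}
The converse covers all IC's. For the direct part, run the proof of Lemma~\ref{lem:dir} with Siegel's random lattice. All its points have the same error probability, so we may send $c_1=0$. Given $\bH$ and $\bz$, the probability of error is at most $\min\{1,\gamma\Vol(K)\}$. By \eqref{eq:vol}, some lattice satisfies the bound of Lemma~\ref{lem:dir}.
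\end{proof}

\section{Dispersion of Infinite Constellations in MIMO Fading Channels}\label{sec:mimo}

Fix $t\le r$ and consider $\by_i=\bH_i\bx_i+\bz_i$ for $i=1,\dots,n$. Here $\bx_i\in\mathbb C^t$, the matrices $\bH_i\in\mathbb C^{r\times t}$ are i.i.d.\ and known to the receiver, and the noise vectors $\bz_i\sim CN(0,\sigma^2I_r)$ are independent of each other and of the fading. Under full dimensional transmission \cite[Section 5.1]{Thesis}, an IC is a subset of $\mathbb C^{nt}=\mathbb R^{2nt}$. Its density $\gamma$ is measured in that space, and its NLD is $\frac1n\ln\gamma$.

\begin{theorem}\label{thm:mimo}
Fix $0<\epsilon<1$. Suppose that $D=\det(\bH_1^\dagger\bH_1)$ is almost surely positive and $E|\ln D|^3<\infty$. Then \eqref{eq:main} holds under full dimensional transmission, with
\[
\delta^*=E\{\ln D\}-t\ln(\pi e\sigma^2),\qquad V=t+\Var(\ln D).
\]
\end{theorem}

\begin{proof}
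Write $\bH_i=\mathbf U_i\mathbf R_i$, where $\mathbf U_i$ has $t$ orthonormal columns and $\mathbf R_i$ is $t\times t$ and upper triangular. The ML decision depends only on the vectors $\mathbf U_i^\dagger\by_i=\mathbf R_i\bx_i+\bz_i'$. The $\bz_i'$ are i.i.d.\ $CN(0,\sigma^2I_t)$ and independent of the fading. This is a real channel of dimension $2nt$ with noise variance $\sigma^2/2$. Its matrix is invertible, with determinant $\prod_i\det(\bH_i^\dagger\bH_i)$. So \eqref{eq:J} becomes
\[
J=\sum_{i=1}^n\left(\ln\det(\bH_i^\dagger\bH_i)-t\ln(\pi\sigma^2)-\frac{\|\bz_i'\|^2}{\sigma^2}\right).
\]
The variable $\|\bz_i'\|^2/\sigma^2$ is a sum of $t$ independent unit exponentials. The terms of $J$ are thus i.i.d.\ with mean $\delta^*$, variance $V\ge1$ and a finite third absolute moment, and \eqref{eq:BE} holds. Lemmas~\ref{lem:conv} and~\ref{lem:dir} apply in dimension $2nt$, and the factor $1/\sqrt{2nt}$ in the latter is at most $1/\sqrt n$. The proof of \eqref{eq:sandwich} now goes through unchanged.
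\end{proof}

Theorem~\ref{thm:mimo} contains the MIMO theorem of the thesis \cite[Theorem 5.1]{Thesis}, where the entries of $\bH_1$ are i.i.d.\ $CN(0,1)$. Indeed, $D$ is the product over $j\le t$ of the squared distance from column $j$ to the span of the earlier columns. This squared distance has a Gamma law of shape $r-j+1$, whose logarithm has all moments. The case $t=r=1$ contains the complex scalar result of \cite[Section 4.4]{Thesis}.

\section{Summary and Conclusions}\label{sec:sum}

For i.i.d.\ fading with $E|\ln H|^3<\infty$, the dispersion theorem for IC's follows from a volume count, a union bound and the Berry--Esseen theorem for one sum. The volume count loses a factor $\sqrt n$ in the threshold, and the estimate \eqref{eq:vol} gains the same factor. This is why the two bounds agree on the term $\frac1{2n}\ln n$.

We have not treated fading with memory \cite[Section 4.9]{Thesis}, or MIMO transmission that is not full dimensional. For fading with memory, Lemmas~\ref{lem:conv} and~\ref{lem:dir} still apply, and what remains is a normal approximation for $J$.

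\begin{thebibliography}{99}

\bibitem{Poltyrev} G. Poltyrev, ``On coding without restrictions for the AWGN channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~40, no.~2, pp.~409--417, 1994.

\bibitem{IZF} A. Ingber, R. Zamir and M. Feder, ``Finite dimensional infinite constellations,'' arXiv:1103.0171, 2011.

\bibitem{Thesis} S. Vituri, \emph{Dispersion Analysis of Infinite Constellations in Ergodic Fading Channels}, M.Sc.\ thesis, Tel-Aviv University, 2013, arXiv:1309.4638.

\bibitem{VF} S. Vituri and M. Feder, ``Dispersion of infinite constellations in fast fading channels,'' arXiv:1206.5401, 2012.

\bibitem{PPV} Y. Polyanskiy, H. V. Poor and S. Verd\'u, ``Channel coding rate in the finite blocklength regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~5, pp.~2307--2359, 2010.

\bibitem{AB} V. Anantharam and F. Baccelli, ``Information-theoretic capacity and error exponents of stationary point processes under random additive displacements,'' arXiv:1012.4924, 2010.

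\bibitem{VH} S. Verd\'u and T. S. Han, ``A general formula for channel capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~40, no.~4, pp.~1147--1157, 1994.

\bibitem{TT} V. Y. F. Tan and M. Tomamichel, ``The third-order term in the normal approximation for the AWGN channel,'' arXiv:1311.2337, 2013.

\bibitem{SMG} J. Scarlett, A. Martinez and A. Guill\'en i F\`abregas, ``Mismatched decoding: error exponents, second-order rates and saddlepoint approximations,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~5, 2014.

\bibitem{ZV} Y. Zhang and S. Vatedka, ``List decoding random Euclidean codes and infinite constellations,'' arXiv:1901.03790, 2019.

\bibitem{Feller} W. Feller, \emph{An Introduction to Probability Theory and Its Applications}, vol.~II, 2nd ed., Wiley, 1971.

\bibitem{Siegel} C. L. Siegel, ``A mean value theorem in geometry of numbers,'' \emph{Ann. of Math.}, vol.~46, no.~2, pp.~340--347, 1945.

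\end{thebibliography}
\end{document}
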